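# A Width Threshold for Spurious Local Minima in Spiked Matrix Recovery with Generative Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank-one matrix whose spike lies in the range of a generative network can be estimated by least squares over the latent space. For expansive Gaussian ReLU networks, this loss is known to have descent directions away from the origin and two small balls. One ball surrounds the true latent vector and the other surrounds a negative multiple of it. We determine when the second ball contains a local minimum.

Let $k$ be the latent dimension, $n_1,n_2$ the widths of the first two layers, and $N$ the sample size. If $\min(n_2,N)$ exceeds $n_1^2/k$ by logarithmic factors, then with high probability the second ball contains no local minimum. This can be achieved with $N$ nearly linear in $k$. For fixed $k$ the threshold is sharp up to logarithms: below it, the number of spurious local minima tends to infinity in probability, even without noise. Finally, no amount of expansion works for all signals at once. Under the usual deterministic condition on the weights, almost every latent point is a strict spurious local minimum for some signal. The threshold results cover both the Wishart and the Wigner model.

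## 1 Introduction

We consider the estimation of a vector $y_\star\in\mathbb R^n$ in two standard models.

- In the **Spiked Wishart Model** one observes $Y=u\,y_\star^\top+\sigma\mathcal Z\in\mathbb R^{N\times n}$. Here $\sigma>0$, and the entries of $u$ and $\mathcal Z$ are independent standard Gaussians.
- In the **Spiked Wigner Model** one observes $Y=y_\star y_\star^\top+\nu\mathcal H$, where $\mathcal H$ is a GOE matrix with off-diagonal variance $1/n$. We call $N:=n/\nu^2$ its sample size. The noiseless case is $N=\infty$.

The prior information is that $y_\star=G(x_\star)$ for a known network
$$G(x)=\mathrm{relu}(W_d\cdots\mathrm{relu}(W_2\,\mathrm{relu}(W_1x))\cdots),\qquad W_\ell\in\mathbb R^{n_\ell\times n_{\ell-1}},\quad n_0=k,\ n_d=n .$$

Cocola, Hand and Voroninski [1] analyzed least squares over the range of $G$ for expansive Gaussian weights and $N\gtrsim k\log n$. They confined its nonzero critical points to a small ball around $x_\star$ and a small ball around $-\rho_dx_\star$, where $\rho_d\in(0,1)$ depends only on the depth. Because of the second ball, their algorithm is run twice, from opposite starting points.

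The second ball is a region on which that analysis is silent. At infinite width and without noise, $-\rho_dx_\star$ is a degenerate saddle. One might therefore expect the ball to be free of local minima once all layers are wide. We show that this is false, and that the answer depends on how the first layer compares with the second and with the sample size.

### 1.1 Problem formulation and main results

As in [1], the loss is
$$f(x)=\tfrac14\|G(x)G(x)^\top-M\|_F^2 ,$$
with $M=Y^\top Y/N-\sigma^2I$ in the Wishart model and $M=Y$ in the Wigner model. Put $\bar N=\min(n_2,N)$. We call a local minimizer *spurious* if it lies in the ball around $-\rho_dx_\star$.

**Theorem 1 (Informal).** Let $G$ be an expansive Gaussian network of fixed depth $d\ge2$. Up to logarithmic factors, the following hold with high probability.

A. If $\bar N\gg n_1^2/k$, there is no spurious local minimum. Every local minimizer satisfies $\|G(x)-y_\star\|\lesssim\sqrt{k/N}$.

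B. If $k$ is fixed and $1\ll\bar N\ll n_1^2$, the number of spurious local minima tends to infinity.

C. Without noise, and however large $n_2$ is, almost every $x\in\mathbb R^k$ is a strict spurious local minimum for some signal. On average over signals there are at least $(cn_1/k)^{(k-1)/4}$ such minima.

Without noise, the condition in A reads $n_2/n_1\gg n_1/k$: the second layer must expand by a larger factor than the first. Later widths enter only through logarithms. Widening the first layer improves the concentration estimates on which the existing theory rests, yet by B it can create spurious minima where there were none.

Parts A and C are nonasymptotic and hold for all $k\ge2$. Part B is proved only for fixed $k$, so we do not claim that the factor $1/k$ in A is optimal.

## 2 Related work

#### The negative multiple in recovery with generative priors

Hand and Voroninski [3] found the two-ball landscape in compressed sensing and introduced the Weight Distribution Condition (WDC). The same picture holds for denoising [5], phase retrieval [6] and spiked matrices [1]. The convergent methods of [2, 4] leave the second ball by comparing $f(x)$ with $f(-x)$. The expansivity assumption was relaxed in [7] and removed in [8]. The Bayes-optimal error in spiked models with generative priors was studied in [10].

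The closest result on the second ball is that of Daras, Dagan, Dimakis and Daskalakis [9]. They show that $-\rho_dx_\star$ is a saddle of the idealized inversion loss, and that Langevin noise escapes it without sign flips. To our knowledge, no earlier work decides whether the loss of the finite network has a local minimum there.

#### Empirical and population landscapes

For smooth losses with nondegenerate critical points, the empirical landscape inherits the critical point structure of its expectation [11]. Wang, Díaz and Jiang [12] recently showed that this transfer can fail for nonsmooth problems, with spurious minima persisting with probability bounded away from zero. Part B is a failure of this kind in a standard model, with probability tending to one and an unbounded number of minima. Part A identifies when the failure stops.

## 3 Spurious local minima under a generative network prior

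**Assumption 1.** We have $d\ge2$ and $2\le k\le n_1\le\dots\le n_d=n$. The matrices $W_\ell$ have i.i.d. $\mathcal N(0,2/n_\ell)$ entries and are independent of each other and of $u,\mathcal Z,\mathcal H$. The signal $x_\star$ is a fixed unit vector.

The variance $2/n_\ell$ removes the powers of $2^d$ that appear in [1]. Throughout, $C$ and $c$ are positive constants depending only on $d$ and $\sigma$.

**Theorem 2 (Above the threshold).** Under Assumption 1, let
$$\Theta=\frac{n_1\log^{5/2}n}{\sqrt{k\bar N}}+\frac{k\log^4n}{n_1}.$$
With probability at least $1-(C\Theta)^{(k-1)/2}$, every local minimizer $x$ of $f$ satisfies
$$\|x-x_\star\|+\|G(x)-y_\star\|\le C\sqrt{k\log n/N}.$$
In particular, without noise $x_\star$ is then the only local minimizer.

For example, take $n_1=Kk\log^4n$ and $\bar N\ge K^4k\log^{13}n$ with $K$ a large constant. The failure probability is then exponentially small in $k$. So the second ball can be cleared of local minima at a nearly optimal sample size.

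**Theorem 3 (Below the threshold).** Fix $k$, $d$ and $\sigma$. Consider a sequence of models satisfying Assumption 1 with
$$\bar N/\log^4n\to\infty\qquad\text{and}\qquad \bar N\log^2n/n_1^2\to0 .$$
Then the number of local minimizers of $f$ in any fixed ball around $-\rho_dx_\star$ tends to infinity in probability.

Suppose $n_2=n_1^a$ and $N=n_1^b$, with $a\ge1$, $b>0$ and $n$ polynomial in $n_1$. For fixed $k$, spurious minima are present if $\min(a,b)<2$ and absent if $\min(a,b)>2$. Both regimes contain networks that satisfy the expansivity and noise assumptions of [1].

The last result is deterministic. It uses condition (W1) of Definition 1 below, which follows from the WDC.

**Theorem 4 (Every point is spurious for some signal).** Suppose (W1) holds with $\epsilon_1=\epsilon\le c$. Let $f_s$ be the noiseless loss with signal $s$.

- For almost every $x\in\mathbb R^k$ there is a signal $s$ such that $x$ is a strict, non-global local minimizer of $f_s$.
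- The number of strict, non-global local minimizers of $f_s$, averaged over $s$ uniform on $\mathbb S^{k-1}$, is at least $(c/\epsilon)^{(k-1)/2}$.

Gaussian weights satisfy (W1) with $\epsilon=C\sqrt{k\log n/n_1}$, which gives Theorem 1C. The lower bound grows as the WDC gets stronger. Hence Theorem 2 cannot be deduced from any strengthening of the WDC that does not involve the signal.

Without noise, $f$ and the inversion loss $\|G(x)-y_\star\|^2$ have the same local minimizers (see Proposition 1). All three theorems therefore apply to that loss too.

### 3.1 Proof outline and techniques

Let $W_{\ell,a}=\mathrm{diag}(W_\ell a>0)W_\ell$. For nonzero $a,b$ at angle $\theta$ and a standard Gaussian vector $w$, let
$$Q_{a,b}=2\,\mathbb E\big[1_{\langle w,a\rangle>0}1_{\langle w,b\rangle>0}\,ww^\top\big]=\frac{\pi-\theta}{\pi}I+\frac{\sin\theta}{\pi}M_{\hat a\leftrightarrow\hat b}.$$
Here $\hat a=a/\|a\|$, and $M_{\hat a\leftrightarrow\hat b}$ swaps $\hat a$ and $\hat b$ and vanishes on their orthogonal complement [3].

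Let $\mathcal V_0=\{\mathbb R^k\}$. Let $\mathcal V_\ell$ consist of the subspaces $W_{\ell,a}V+W_{\ell,a'}V+W_{\ell,a''}V$ with $V\in\mathcal V_{\ell-1}$ and $a,a',a''\in V$. With $P_V$ the orthogonal projection onto $V$, put
$$E_\ell(a,b)=P_V\big(W_{\ell,a}^\top W_{\ell,b}-Q_{a,b}\big)P_V,\qquad H=M-y_\star y_\star^\top .$$

**Definition 1.** Let $\epsilon_1\ge\dots\ge\epsilon_d>0$ and $\omega\ge0$. In the first two conditions, $\ell$, $V\in\mathcal V_{\ell-1}$ and nonzero $a,a',b\in V$ are arbitrary.

- **(W1)** $\|E_\ell(a,b)\|\le\epsilon_\ell$.
- **(W2)** $\|E_\ell(a,b)-E_\ell(a',b)\|\le\epsilon_\ell\big(\angle(a,a')^{1/2}+\epsilon_\ell\big)$.
- **(N)** $\|P_VHP_V\|\le\omega$ for all $V\in\mathcal V_d$.

Condition (W1) is a variant of the range-restricted WDC of [8]. Condition (N) and the subspace counting behind it follow [1, 5]. Condition (W2) controls the roughness of the gradient.

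The threshold can be explained heuristically. The first-layer outputs at $x_\star$ and $-x_\star$ have disjoint supports. So the first layer adds no fluctuation to the angular gradient at $-x_\star$. The later layers and the noise add a random tilt of size $\gamma=\sqrt{k/\bar N}$. The infinite-width loss is cubic in the angle, so the tilt is balanced at angle about $\sqrt\gamma$.

Within this angle the first layer has about $(\sqrt\gamma\,n_1/k)^{k-1}$ linear regions. Its contribution to the gradient is nearly constant on each, and its kinks have the wrong sign to hold a minimum. Across one region the tilt varies by a fraction $\sqrt{k/n_1}$ of its size. So a given region can contain a minimum with probability about $(k/n_1)^{(k-1)/2}$. The expected number of such regions is $(\gamma n_1/k)^{(k-1)/2}$, which crosses one at $\bar N=n_1^2/k$.

Theorem 2 makes this count rigorous using the standard Gaussian conditioning technique. For Theorem 3 we magnify the loss at scale $\gamma$. The limit is a quadratic form plus a rough Gaussian field, whose local extrema we find by a porosity argument. Theorem 4 follows from a computation of topological degree.

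## A Landscape analysis under deterministic conditions

In this appendix $\|x_\star\|=1$, and (W1) and (N) hold. We put $\epsilon=\epsilon_1$ and $\eta=\epsilon_2+\omega$, and assume $\epsilon+\eta\le c$.

### A.1 Notation

Let $p=k-1$, and let $\Pi$ be the projection onto $x_\star^\perp$. Write $h_\ell(x)=\Lambda_\ell(x)x$ for the output of layer $\ell$, where $\Lambda_0=I$ and $\Lambda_\ell(x)=W_{\ell,h_{\ell-1}(x)}\Lambda_{\ell-1}(x)$. Put $h_\ell^\star=h_\ell(x_\star)$. For any three inputs, the ranges of their matrices $\Lambda_\ell$ lie in a common $V\in\mathcal V_\ell$. Definition 1 is always applied with such a $V$.

A *cell* is the interior of a set on which the activation pattern is constant. *First-layer cells* are defined in the same way from $W_1$ alone. A point is *regular* if it lies in a cell. Almost every point is regular, and gradients are taken at regular points.

Let $\kappa(\cos\theta)=((\pi-\theta)\cos\theta+\sin\theta)/\pi$, so that $\kappa'(\cos\theta)=1-\theta/\pi$. Let $\rho_\ell=\kappa^{\circ\ell}(-1)$. Then $\rho_1=0$, and $1/\pi\le\rho_\ell<1$ for $\ell\ge2$. From the definition of $Q$ we have $Q_{a,b}b=\nabla_a\big(\|a\|\|b\|\kappa(\cos\theta)\big)$, and
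$$\|Q_{a,b}-Q_{a',b}\|\le C\angle(a,a'),\qquad \Big\|Q_{a,b}v-\tfrac{\pi-\theta}{\pi}v\Big\|\le|\langle v,\hat a\rangle|+|\langle v,\hat b\rangle|. \tag{1}$$

Finally define
$$q_\ell=\cos\angle(h_\ell,h_\ell^\star),\qquad A_\ell=\langle h_\ell,h_\ell^\star\rangle-\|h_{\ell-1}\|\|h_{\ell-1}^\star\|\kappa(q_{\ell-1}),\qquad B_\ell=\|h_\ell\|^2-\|h_{\ell-1}\|^2,$$
and $S=\langle G,HG\rangle$, $\Phi=\langle G,MG\rangle/\|G\|^2$. These functions of $x$ satisfy
$$q_\ell=\frac{\|h_{\ell-1}\|\|h_{\ell-1}^\star\|\kappa(q_{\ell-1})+A_\ell}{(\|h_{\ell-1}\|^2+B_\ell)^{1/2}\,\|h_\ell^\star\|},\qquad \Phi=\|y_\star\|^2q_d^2+\frac{S}{\|G\|^2}. \tag{2}$$

### A.2 Preliminaries

The two results of this subsection are versions of estimates in [1–4]. We prove them in the form needed later.

**Lemma 1.** Let $x,x'$ have norms in $[1/2,2]$.

(a) $\|\Lambda_\ell(x)^\top\Lambda_\ell(x)-I\|\le C\epsilon$, and $\|W_\ell P_V\|\le2$ for $V\in\mathcal V_{\ell-1}$.

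(b) $\|\Lambda_\ell(x)-\Lambda_\ell(x')\|^2\le C(\|x-x'\|+\epsilon)$. Under (W2), $\epsilon$ may be replaced by $\epsilon^2$.

(c) At $x$, the function $q_\ell-\kappa(q_{\ell-1})$ and its gradient are $O(\epsilon_\ell)$. The function $\Phi-\|y_\star\|^2q_d^2$ and its gradient are $O(\omega)$.

*Proof.* Part (a) follows from $Q_{a,a}=I$ and the identity $W^\top W=W_a^\top W_a+W_{-a}^\top W_{-a}$, valid on $V$ for generic $a\in V$.

For (b), compress $(W_{a'}-W_a)^\top(W_{a'}-W_a)$ to $V$. The result is $2(I-Q_{a,a'})+E(a,a)+E(a',a')-2E(a,a')$. Its norm is $O(\angle(a,a')+\epsilon)$ under (W1), and $O(\angle(a,a')+\epsilon^2)$ under (W2). By (a) each $h_\ell$ is $2$-Lipschitz, so telescoping over the layers gives (b).

For (c), with $h=h_{\ell-1}(x)$ and $h^\star=h^\star_{\ell-1}$,
$$\nabla A_\ell=\Lambda_{\ell-1}^\top E_\ell(h,h^\star)h^\star,\qquad\nabla B_\ell=2\Lambda_{\ell-1}^\top E_\ell(h,h)h,\qquad\nabla S=2\Lambda_d^\top HG. \tag{3}$$
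By homogeneity, $A_\ell$, $B_\ell$ and $S$ obey the same bounds as their gradients. Now use (2). ∎

Write $\Phi=\Psi\circ h_1$, where $\Psi$ is built from layers $2,\dots,d$ and $M$. Part (c) also applies to these layers, with input space any $V\in\mathcal V_1$ that contains $h_1^\star$. So at regular $h\in V$ with norm in $[1/2,2]$, the derivative of $\Psi$ in the direction $h_1^\star$ is
$$\partial_{h_1^\star}\Psi(h)=2\|y_\star\|^2q_d\prod_{\ell=1}^{d-1}\kappa'(q_\ell)\cdot\frac{\|h_1^\star\|}{\|h\|}(1-q_1^2)+O(\eta), \tag{4}$$
where the $q_\ell$ are computed from $h$.

**Proposition 1.** The local minimizers of $f$ are exactly the local maximizers $x\ne0$ of $\Phi$ with $\|G(x)\|^2=\Phi(x)$. Each satisfies $\|x-x_\star\|\le C\omega$ or $\|x+\rho_dx_\star\|\le C\sqrt{\epsilon+\eta}$.

*Proof.* Since $q_{d-1}\ge0$, Lemma 1(c) gives $q_d\ge1/4$ and $\Phi\ge c$. The function $\Phi$ depends only on $\hat x$, and
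$$4f=(\|G\|^2-\Phi)^2-\Phi^2+\|M\|_F^2 .$$
This proves the first claim. When $H=0$, the identity $\|G-y_\star\|^2=(\|G\|-\sqrt\Phi)^2-\Phi+\|y_\star\|^2$ gives the same description for the inversion loss.

Let $\theta=\angle(x,x_\star)$. By Lemma 1(c), near the unit sphere
$$\nabla\Phi=\lambda\,\kappa'(q_0)\nabla q_0+O(\epsilon+\eta),\qquad c\le\lambda\le C .$$
On the sphere, $\|\kappa'(q_0)\nabla q_0\|=(1-\theta/\pi)\sin\theta$. If this exceeds $C(\epsilon+\eta)$, then $\nabla q_0$ is an ascent direction throughout a neighborhood. So a local maximizer has $\theta\le C(\epsilon+\eta)$ or $\pi-\theta\le C\sqrt{\epsilon+\eta}$. The equation $\|G\|^2=\Phi$ then places $x$ within $C(\epsilon+\eta)$ of $x_\star$, or within $C\sqrt{\epsilon+\eta}$ of $-\rho_dx_\star$.

It remains to sharpen the first case. Put $\Delta=G(x)-y_\star$. Then
$$\nabla f=\Lambda_d^\top\big(\langle\Delta,G\rangle G+\langle y_\star,G\rangle\Delta-HG\big).$$
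Near $x_\star$, Lemma 1(b) gives $\|\Lambda_d(x)(x-x_\star)-\Delta\|\le C\sqrt{\epsilon+\eta}\,\|x-x_\star\|$. Hence
$$\langle\nabla f,x-x_\star\rangle\ge\tfrac12\|x-x_\star\|^2-C\omega\|x-x_\star\|$$
at regular points there. This excludes local minima with $\|x-x_\star\|>2C\omega$. ∎

### A.3 Proof of Theorem 4

Fix a cell $\mathcal C$, and let $\Lambda$ be the value of $\Lambda_d$ on it. Define
$$T(s)=(\Lambda^\top\Lambda)^{-1}\Lambda^\top G(s).$$
For $x\in\mathcal C$ we have $4f_s(x)=\|\Lambda(xx^\top-T(s)T(s)^\top)\Lambda^\top\|_F^2+\mathrm{const}$. So whenever $T(s)\in\mathcal C$, the point $T(s)$ is a strict local minimizer of $f_s$.

**Existence.** Take a unit vector $x\in\mathcal C$. For every unit $s$,
$$\langle\Lambda^\top\Lambda x,T(s)\rangle=\langle G(x),G(s)\rangle\ge c .$$
Thus $\hat T=T/\|T\|$ is a Lipschitz map from $\mathbb S^{k-1}$ into a hemisphere, and so has degree zero. On $\mathcal C$ it is the identity. If $x$ had no preimage outside $\mathcal C$, its only preimage would be $x$ itself, and the degree would be one.

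Hence $\hat T(s)=x$ for some unit $s\notin\mathcal C$. Then $T(s)\neq s$ is a strict local minimizer of $f_s$. By Proposition 1 it lies within $C\sqrt\epsilon$ of $-\rho_ds$, so it is not global. Rescaling $s$ gives the first claim for every point of $\mathcal C$.

**Counting.** Let $\mathcal S_{\mathcal C}=\{s\in\mathbb S^{k-1}\setminus\mathcal C:\hat T(s)\in\mathcal C\}$. We have shown that $\hat T$ maps this set onto $\mathcal C\cap\mathbb S^{k-1}$. We claim that the derivative of $\hat T$ has norm $O(\sqrt\epsilon)$ at every regular $s\in\mathcal S_{\mathcal C}$.

Let $x=\hat T(s)$, let $v\perp s$ be a unit vector, and put $v_\ell=\Lambda_\ell(s)v$. It suffices to show that $\Lambda_\ell(x)^\top v_\ell=O(\sqrt\epsilon)$ for $1\le\ell\le d$. For $\ell=1$ this follows from (W1), because $\|x+s\|\le C\sqrt\epsilon$ implies $\|Q_{x,s}\|\le C\sqrt\epsilon$.

Suppose it holds for $\ell$. Then $\langle v_\ell,h_\ell(x)\rangle=O(\sqrt\epsilon)$. Also $\langle v_\ell,h_\ell(s)\rangle=O(\epsilon)$ by Lemma 1(a). By (W1) and (1),
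$$\Lambda_{\ell+1}(x)^\top v_{\ell+1}=\Lambda_\ell(x)^\top Q_{h_\ell(x),h_\ell(s)}v_\ell+O(\epsilon)=O(\sqrt\epsilon).$$
This proves the claim.

The area formula now gives $|\mathcal C\cap\mathbb S^{k-1}|\le(C\sqrt\epsilon)^{p}\,|\mathcal S_{\mathcal C}|$. Different cells yield different minimizers of $f_s$. Summing over the cells proves the second claim. ∎

### A.4 The loss near the negative multiple

Assume (W2) as well. Let $U$ be a ball of sufficiently small constant radius around $-x_\star$, and let $\mathcal D=U\cap(-x_\star+x_\star^\perp)$. Since $\Phi$ is constant on rays, it suffices to study it on $\mathcal D$.

For a Lipschitz, piecewise smooth function $F$ on $U$, let $\|F\|_*$ be the least $K$ such that, at regular points,
$$|F|\le K,\qquad\|\nabla F\|\le K,\qquad\|\nabla F(x)-\nabla F(x')\|\le K\big(\|x-x'\|^{1/2}+\epsilon\big).$$
This norm is submultiplicative up to a constant, and composition with a smooth function preserves boundedness.

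Put $r=\|h_1\|^2$, $\phi=\langle h_1,h_1^\star\rangle$ and $\mathbf Z=(A_2,B_2,\dots,A_d,B_d,S)$. By (3), (W2) and Lemma 1(b),
$$\|r\|_*+\|\phi\|_*\le C,\qquad\|\mathbf Z\|_*\le C\eta .$$
Moreover $\nabla r=2W_1^\top h_1$ is Lipschitz. The function $\phi$ is convex and nonnegative, and $\phi(-x_\star)=0$.

Iterating (2) gives $\Phi=\Xi(r,\phi,\mathbf Z)$. The function $\Xi$ is smooth near $(1,0,0)$, because $\kappa$ is smooth near $\rho_1,\dots,\rho_{d-1}$. It depends on the weights only through the parameters $\|h_\ell^\star\|=1+O(\epsilon)$, and does so smoothly. Also $\Xi(r,\phi,0)=\xi(\phi/\sqrt r)$ for a smooth $\xi$ with $\xi'\ge c$. Therefore
$$\Phi=\xi(\phi/\sqrt r)+R,\qquad\|R\|_*\le C\eta. \tag{5}$$

**Lemma 2.** Let $x=-x_\star+z\in\mathcal D$ be a local maximizer of $\Phi$. Let $\mathcal C$ be a first-layer cell whose closure contains $x$. Then $\phi(x)\le C\eta\|z\|$, and $\|\nabla\Phi(x')\|\le C\eta\epsilon$ at every regular $x'\in\mathcal C\cap\mathcal D$.

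*Proof.* On $\mathcal C$ we have $\phi=\langle a,\cdot\rangle$ for some $a$. By convexity, $\phi\ge\langle a,\cdot\rangle$ everywhere. Let $\psi=\xi(\langle a,\cdot\rangle/\sqrt r)$, which is $C^1$. Near $x$ we have $\psi+R\le\Phi$, with equality at $x$. So $x$ is a local maximizer of $\psi+R$.

It follows that $-\nabla\psi(x)$ lies in the Clarke subdifferential of $R$ at $x$, which is the convex hull of the limits of $\nabla R$. By (5),
$$\|\nabla\psi(x)\|\le C\eta,\qquad\|\nabla\psi(x)+\nabla R(x')\|\le C\eta\big(\|x-x'\|^{1/2}+\epsilon\big). \tag{6}$$

Since $\langle a,-x_\star\rangle\le\phi(-x_\star)=0$, we have $0\le\langle a,x\rangle\le\|a\|\|z\|$. As $\|z\|$ is small, this gives $\|\nabla\psi(x)\|\ge c\|a\|$. So $\|a\|\le C\eta$, which proves the first claim. It also shows that $\nabla\psi$ is $C\eta$-Lipschitz on $\overline{\mathcal C}\cap U$.

If $b,b'\in\mathcal C$ are at angle $\theta$, then $E_1(b,b)-E_1(b',b)=Q_{b',b}-I$, which has norm at least $\theta/\pi$. By (W2), $\theta\le C\epsilon^2$. Hence $\|x-x'\|\le C\epsilon^2$. The second claim follows from (6), since $\nabla\Phi(x')=\nabla\psi(x')+\nabla R(x')$. ∎

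## B Proofs for the random models

Assumption 1 is now in force. Put $L=\log n$ and $\gamma=\sqrt{k/\bar N}$.

### B.1 Verification of the deterministic conditions

**Lemma 3.** Suppose $kL\le c\min(n_1,N)$. With probability at least $1-n^{-k}$, conditions (W1), (W2) and (N) hold with $\epsilon_\ell=C\sqrt{kL/n_\ell}$ and $\omega=C\sqrt{kL/N}$.

We call this event $\mathcal E$. With these parameters, $\eta\asymp\gamma\sqrt L$.

*Proof.* Members of $\mathcal V_\ell$ have dimension at most $3^\ell k$. On a space of dimension $m$, at most $n$ linear functionals have at most $(n+1)^m$ activation patterns. Hence $|\mathcal V_\ell|\le n^{Ck}$. Since $\mathcal V_{\ell-1}$ is independent of $W_\ell$, we may fix $V$ and take a union bound at the end. Let $t=C_0kL$ with $C_0$ large.

Let $w_j$ be the rows of $\sqrt{n_\ell/2}\,W_\ell$, projected onto $V$. Let $\mathcal W$ be a double wedge of angle $\theta$ or a slab of width $\theta$. For unit $v$ and $i\ge1$,
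$$\mathbb E\big[\langle w,v\rangle^{2i}1_{\mathcal W}(w)\big]\le C^i\,i!\,\theta. \tag{7}$$
For a wedge, this holds because the polar angle in its plane is independent of the radius and of the other coordinates. For a slab, condition on the normal coordinate.

Bernstein's inequality [14] therefore applies to the average of $\langle w_j,v\rangle^2\chi(w_j)$ whenever $|\chi|\le1_{\mathcal W}$. The average is within $C(\sqrt{\theta t/n_\ell}+t/n_\ell)$ of its mean, except with probability $2e^{-t}$.

We may assume $\max_j\|w_j\|\le n^{C_1}$. Let $v$ range over a $1/4$-net, and $a,a',b$ over an $n^{-C_1-1}$-net, of the unit sphere of $V$. Apply the bound to the indicators in (W1), to their differences in (W2), and to the slabs $\{|\langle w,a\rangle|\le1/n\}$. This proves (W1) and (W2) on the net. Moving $a$, $a'$ or $b$ to the nearest net point affects only rows in such a slab. Those rows contribute a matrix of norm at most $Ct/n_\ell$, and by (1) $Q$ changes by at most $C/n$.

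For (N), condition on the weights. The standard norm bounds for a GOE matrix and for a Gaussian sample covariance on $V$ [14] give $\|P_VHP_V\|\le C\sqrt{t/N}$, except with probability $2e^{-t}$. ∎

### B.2 Anti-concentration of the gradient

**Lemma 4.** Condition on $W_1$, and fix $x\in\mathcal D$ in a first-layer cell. The remaining randomness can be split into a $\sigma$-field $\mathcal G$ and a vector $g$ that is, given $\mathcal G$, standard Gaussian in a subspace $\mathcal T$. Moreover $\Pi\nabla\Phi(x)$ is affine in $g$ with $\mathcal G$-measurable coefficients. On $\mathcal E$, $\dim\mathcal T=p$ and all singular values of the linear part are at least $c\gamma/\sqrt k$.

Consequently, for any random set $\mathcal S\subset x_\star^\perp$ that is conditionally independent of $g$ given $\mathcal G$,
$$\mathbb P\big(\mathcal E,\ \Pi\nabla\Phi(x)\in\mathcal S\big)\le(C\sqrt k/\gamma)^p\,\mathbb E|\mathcal S| . \tag{8}$$

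*Proof.* On $\mathcal E$, all preactivations at $x$ are almost surely nonzero.

*Case $n_2\le N$.* Let $P$ be the projection onto $\{h_1(x),h_1^\star\}^\perp$, and let $\mathcal T=P\Lambda_1(x)(x_\star^\perp)$. For a unit $v\perp x_\star$, (W1) shows that $\Lambda_1(x)v$, $h_1(x)$ and $h_1^\star$ are nearly orthonormal. So $\|P\Lambda_1(x)v\|\ge1/2$.

Let $e$ be the direction of $W_2h_1^\star$, and put $g=\sqrt{n_2/2}\,P_{\mathcal T}W_2^\top e$. Let $\mathcal G$ be generated by $W_2-\sqrt{2/n_2}\,eg^\top$, the other weights and the noise variables. Since $\mathcal T\perp h_1^\star$, the vector $g$ is standard Gaussian and independent of $\mathcal G$.

The vectors $W_2h_1(x)$ and $W_2h_1^\star$ are $\mathcal G$-measurable. Hence so is the gradient $b$ of $\Phi$ with respect to the second-layer preactivations. Now $\nabla\Phi(x)=\Lambda_1^\top W_2^\top b$, so the linear part is
$$g\mapsto\sqrt{2/n_2}\,\langle e,b\rangle\,\Pi\Lambda_1^\top g .$$
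On $\mathcal E$, (4) gives $\langle b,W_2h_1^\star\rangle\ge c$, and therefore $\langle e,b\rangle\ge c$.

*Case $N<n_2$.* Let $\hat G$ be the direction of $G(x)$, let $P$ project onto $\hat G^\perp$, and let $\mathcal T=P\Lambda_d(x)(x_\star^\perp)$. Again $\|P\Lambda_d(x)v\|\ge1/2$ for unit $v\perp x_\star$. We have $\nabla\Phi=2\Lambda_d^\top PM\hat G/\|G\|$.

- In the Wigner model take $g=\sqrt n\,P_{\mathcal T}\mathcal H\hat G$. It enters $P_{\mathcal T}M\hat G$ with coefficient $N^{-1/2}$.
- In the Wishart model take $g=P_{\mathcal T}\mathcal Z^\top e$, where $e$ is the direction of $Y\hat G$. Its coefficient is $\sigma\|Y\hat G\|/N$. On $\mathcal E$ this is at least $\sigma^2N^{-1/2}$, because $\|Y\hat G\|^2/N=\Phi(x)+\sigma^2$.

In both models, $\mathcal G$ is generated by the weights and the remaining Gaussian coordinates of the noise. ∎

### B.3 Proof of Theorem 2

We may assume $\Theta\le c$, since otherwise the claim is empty. Then Lemma 3 and Appendix A apply. Since $G$ is $2$-Lipschitz on $\mathcal E$, Proposition 1 reduces the theorem to bounding the probability that $\mathcal E$ holds and $\Phi$ has a local maximizer in $\mathcal D$.

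Put $\delta=K(\sqrt\eta+\epsilon^2)$ with $K$ a large constant, and let $\mathcal D_\delta=\{-x_\star+z\in\mathcal D:\|z\|<\delta\}$.

**Localization.** Let $w_j$ be the rows of $\sqrt{n_1/2}\,W_1$. Note that $\delta n_1\ge KkL$. By the Chernoff and Vapnik–Chervonenkis inequalities, the following hold except with probability $n^{-k}$.

- At least $c\delta n_1$ rows have $\langle w_j,x_\star\rangle\in[\delta/2,\delta]$.
- For every unit $v\perp x_\star$, at least one percent of these rows have $\langle w_j,v\rangle\ge2$.

In that case
$$\phi(-x_\star+\delta v)=\frac2{n_1}\sum_j\big(\delta\langle w_j,v\rangle-\langle w_j,x_\star\rangle\big)_+\langle w_j,x_\star\rangle_+\ge c\delta^3 .$$
By convexity, $\phi(-x_\star+z)\ge c\delta^2\|z\|$ for $\|z\|\ge\delta$. For $K$ large, Lemma 2 then forces every local maximizer in $\mathcal D$ into $\mathcal D_\delta$.

**Number of cells.** Consider any hyperplane arrangement and an open convex set. The number of cells meeting the set is at most the number of subfamilies, including the empty one, whose intersection meets it. This follows by adding the hyperplanes one at a time.

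Apply this to the cone over $\mathcal D_\delta$. Only subfamilies of size $i\le p$ count. Their intersection is a uniformly random subspace of codimension $i$. By [13, Lemma 2.2], it passes within $\delta$ of a given unit vector with probability at most $(ek\delta^2/i)^{i/2}$. So the expected number of first-layer cells meeting $\mathcal D_\delta$ is at most
$$1+\sum_{i=1}^p\Big(\frac{en_1}{i}\Big)^i\Big(\frac{ek\delta^2}{i}\Big)^{i/2}=1+\sum_{i=1}^p\Big(\frac{\delta n_1}{k}\Big)^i\Big(\frac{ek}{i}\Big)^{3i/2}\le\Big(\frac{C\delta n_1}{k}\Big)^p .$$

**Union bound.** In each such cell choose a point $x'\in\mathcal D_\delta$, as a function of $W_1$. If $\mathcal D_\delta$ contains a local maximizer, Lemma 2 gives $\|\nabla\Phi(x')\|\le C\eta\epsilon$ for one of these points.

A ball of radius $t$ in $\mathbb R^p$ has volume at most $(Ct/\sqrt k)^p$. By (8), each point has conditional probability at most $(C\eta\epsilon/\gamma)^p\le(CL\sqrt{k/n_1})^p$. The total failure probability is thus at most
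$$2n^{-k}+\big(C\delta^2L^2n_1/k\big)^{p/2}\le(C\Theta)^{p/2}.$$
The last step uses $\delta^2\le C(\gamma\sqrt L+k^2L^2/n_1^2)$ and $\Theta\ge c/n$. ∎

### B.4 Proof of Theorem 3

Constants may now depend on $k$. The hypotheses give
$$\gamma\to0,\qquad\epsilon=o(\gamma^{1/2}),\qquad\gamma\le C\eta,\qquad\eta=o(\gamma^{3/4}). \tag{9}$$
Passing to a subsequence, we assume that $\bar N/N$ and all $\bar N/n_\ell$ with $\ell\ge2$ converge. At least one of the limits equals $1$.

Identify $x_\star^\perp$ with $\mathbb R^p$. Put
$$\Gamma_0(y)=\|y\|I+yy^\top/\|y\|,\qquad\Gamma(y,y')=\Gamma_0(y)+\Gamma_0(y')-\Gamma_0(y-y'),$$
with $\Gamma_0(0)=0$. Thus $\Gamma_0$ is the Hessian of $\|y\|^3/3$. Let $X$ be the centered $C^1$ Gaussian field on $\mathbb R^p$ with $X(0)=0$ and $\mathbb E[\nabla X(y)\nabla X(y')^\top]=\Gamma(y,y')$.

A *peak* of a continuous function $F$ is a nonempty compact set $\mathcal P$ with $\max_{\mathcal P}F>\max_{\partial\mathcal P}F$. The difference is its *height*. Every peak contains a local maximizer. The next lemma is proved in Section B.5.

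**Lemma 5.** Let $F_0$ be a positive definite quadratic form. Almost surely, for almost every $\tau\in\mathbb R^p$, the function $F_0+X+\langle\tau,\cdot\rangle$ has infinitely many disjoint peaks.

For $\zeta,y\in\mathbb R^p$ put $x=-x_\star+\sqrt\gamma\,\zeta$ and $x_y=x+\gamma y$. Define the magnification of a function $F$ at $x$ by
$$\mathcal LF(y)=\gamma^{-5/2}\big[F(x_y)-F(x)-\gamma\langle\nabla F(x),y\rangle\big].$$
Deterministic estimates below hold on $\mathcal E$, uniformly for bounded $\zeta,y,y'$.

**Step 1: increments of the Jacobians.** Let $\Lambda_\ell=\Lambda_\ell(x)$ and $D_\ell(y)=\Lambda_\ell(x_y)-\Lambda_\ell$. Let $P_\ell$ project onto $\mathrm{range}(\Lambda_\ell)+\mathbb Rh_\ell^\star$. Lemma 1 gives $\|D_\ell\|=O(\sqrt\gamma)$ and $\nabla q_\ell(x)=o(1)$. The latter implies
$$\Lambda_\ell^\top h_\ell^\star=\rho_\ell\,x+o(1). \tag{10}$$
We claim that for $\ell\ge1$,
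$$\|P_\ell D_\ell(y)\|=O(\gamma),\qquad\Pi D_\ell(y)^\top D_\ell(y')\Pi=\frac{\ell\gamma}{\pi}\Gamma(y,y')+o(\gamma). \tag{11}$$
Only the conditions on $W_1,\dots,W_\ell$ will be used.

Write $a_y=h_{\ell-1}(x_y)$. Then
$$D_\ell(y)=W_{\ell,a_0}D_{\ell-1}(y)+(W_{\ell,a_y}-W_{\ell,a_0})\Lambda_{\ell-1}(x_y). \tag{12}$$
By (1), (W2) and (9), the compression of $W_{\ell,b}^\top(W_{\ell,a_y}-W_{\ell,a_0})$ to $V$ is $O(\gamma)$ for every $b\in V$.

Multiply (12) by $\Lambda_\ell(x')^\top$, for $x'=x$ and for $x'=x_\star$. By (W1) and the second bound in (1), a joint induction gives $\Lambda_\ell(x')^\top D_\ell=O(\gamma)$ for both. By (10) and $\rho_\ell<1$, the vector $h_\ell^\star$ stays at distance at least $c$ from the range of $\Lambda_\ell$. The first part of (11) follows.

Next, $\hat a_y-\hat a_{y'}=\gamma\Lambda_{\ell-1}(y-y')+o(\gamma)$. At a small angle $\theta$,
$$I-Q_{a,b}=\frac\theta\pi\big(I+e_-e_-^\top-e_+e_+^\top\big)+O(\theta^3),$$
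where $e_\pm$ is the direction of $\hat a\pm\hat b$. Therefore
$$\Pi\Lambda_{\ell-1}^\top(I-Q_{a_y,a_{y'}})\Lambda_{\ell-1}\Pi=\frac\gamma\pi\Gamma_0(y-y')+o(\gamma). \tag{13}$$

Now expand $D_\ell(y)^\top D_\ell(y')$ using (12). The product of the first terms is $D_{\ell-1}(y)^\top D_{\ell-1}(y')+o(\gamma)$. The cross terms are $O(\gamma^{3/2})$. In the product of the second terms, (W2) shows that the middle factor is
$$I-Q_{a_y,a_0}-Q_{a_0,a_{y'}}+Q_{a_y,a_{y'}}+o(\gamma).$$
By (13) this contributes $\frac\gamma\pi\Gamma(y,y')+o(\gamma)$, which proves (11).

**Step 2: linearization.** Take $x'=-x_\star+z'$ and $x''$ in $\mathcal D$, with $\|z'\|=O(\sqrt\gamma)$ and $\|x'-x''\|=O(\gamma)$. By (3),
$$\nabla A_1(x')-\nabla A_1(x'')=\big[E_1(x',x_\star)-E_1(x'',x_\star)\big](z'-x').$$
The part acting on $z'$ is $O(\epsilon\gamma)$ by (W2).

For the part acting on $x'$, note that $|\langle w,x'\rangle|\le|\langle w,x'-x''\rangle|$ for every row $w$ that separates $x'$ from $x''$. So its empirical term has norm at most $\|W_{1,x'}-W_{1,x''}\|^2\|x'-x''\|=O(\gamma^2)$. By (7), so does its expectation.

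The increment of $\nabla A_1$ is therefore $o(\gamma^{3/2})$. Since $E_1(-x_\star,x_\star)=0$, summing $O(\gamma^{-1/2})$ increments gives $\nabla A_1(x')=o(\gamma)$. Also
$$\phi(-x_\star+z)=\frac{\|z\|-\arctan\|z\|}{\pi}+A_1(-x_\star+z).$$
It follows that
$$\phi(x)=\gamma^{3/2}\Big(\frac{\|\zeta\|^3}{3\pi}+o(1)\Big),\qquad\nabla\phi(x)=O(\gamma),\qquad\nabla\mathcal L\phi(y)=\frac1\pi\Gamma_0(\zeta)y+o(1). \tag{14}$$

Let $\mathbf F=(\phi,\mathbf Z)$. In this region $\mathbf F$ and $\nabla\mathbf F$ are $O(\eta)$, and $\nabla\mathbf F(x_y)-\nabla\mathbf F(x)=O(\eta\sqrt\gamma)$. We have
$$\nabla\Phi=\partial_r\Xi\,\nabla r+\partial_{\mathbf F}\Xi\cdot\nabla\mathbf F .$$
Since $\partial_r\Xi$ vanishes when $\mathbf F=0$, the first term is $O(\eta)$-Lipschitz. The coefficient $\partial_{\mathbf F}\Xi$ is Lipschitz in $x$, and is within $O(\sqrt\gamma)$ of a vector depending only on $d$. All the resulting errors in $\nabla\Phi(x_y)-\nabla\Phi(x)$ are $O(\eta\gamma)=o(\gamma^{3/2})$. Hence
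$$\mathcal L\Phi(y)=\frac{\alpha_1}{2\pi}\,y^\top\Gamma_0(\zeta)y+\sum_{\ell=2}^d\mathcal L(\alpha_\ell A_\ell+\beta_\ell B_\ell)(y)+\mathcal LS(y)+o(1), \tag{15}$$
with constants $\alpha_\ell>0$ and $\beta_\ell$ depending only on $d$.

**Step 3: the scaling limit.** We show that there is $a>0$ such that, for each $\zeta$, $\mathcal L\Phi$ converges in law, locally uniformly in $y$, to
$$F_\zeta(y)=\frac{\alpha_1}{2\pi}\,y^\top\Gamma_0(\zeta)y+aX(y).$$
We also show that all moments of $1_{\mathcal E}\sup_{\|y\|\le2}|\mathcal L\Phi(y)|$ are bounded, uniformly for bounded $\zeta$.

*Layer $\ell\ge2$.* Condition on earlier layers that satisfy (W1) and (W2), and drop the index $\ell-1$ from $\Lambda$ and $D$. For a standard Gaussian $w$ let $t_y=\langle w,a_y\rangle$ and $t_\star=\langle w,h_{\ell-1}^\star\rangle$. At $x_y$, the function $\alpha_\ell A_\ell+\beta_\ell B_\ell$ is twice a centered average of $n_\ell$ independent copies of
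$$\alpha_\ell(t_y)_+(t_\star)_++\beta_\ell(t_y)_+^2 .$$
Between $x$ and $x_y$, the gradient of one copy changes by
$$\big[\alpha_\ell1_{t_0>0}(t_\star)_++2\beta_\ell(t_0)_+\big]D(y)^\top w\ +\ \alpha_\ell(t_\star)_+\big(1_{t_y>0}-1_{t_0>0}\big)\Lambda(x_y)^\top w , \tag{16}$$
plus a term that is $O(\gamma)$ in every $L^s$. By (7), each moment of (16) of order $s\ge2$ is $O(\gamma)$. Its mean is $O(\gamma)$, by (7) and (11). We compute its covariance on $x_\star^\perp$.

By (11), $D(y)^\top w$ is within $O(\gamma)$ of a Gaussian vector independent of $(t_0,t_\star)$. So the first term contributes $\gamma$ times a nonnegative constant multiple of $\Gamma(y,y')$, up to $o(\gamma)$. The cross terms are $O(\gamma^{3/2})$ by (7).

For the second term, let $\mathcal W_{y,y'}$ be the double wedge on which $t_y$ and $t_{y'}$ differ in sign. Then
$$2(1_{t_y>0}-1_{t_0>0})(1_{t_{y'}>0}-1_{t_0>0})=1_{\mathcal W_{y,0}}+1_{\mathcal W_{y',0}}-1_{\mathcal W_{y,y'}},\qquad\mathbb E[1_{\mathcal W_{y,y'}}ww^\top]=I-Q_{a_y,a_{y'}} .$$
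Condition on one of these wedges, which constrains only the projection of $w$ onto its plane. Then $t_0\to0$. By (10), $t_\star$ converges to an $\mathcal N(0,1-\rho_{\ell-1}^2)$ variable independent of $\Pi\Lambda^\top w$, and by (7) the moments converge too. So (13) gives the contribution
$$\frac{\alpha_\ell^2(1-\rho_{\ell-1}^2)}{2\pi}\,\gamma\,\Gamma(y,y')+o(\gamma).$$

The gradient of $\mathcal L(\alpha_\ell A_\ell+\beta_\ell B_\ell)$ is $2\sqrt{\bar N/(kn_\ell)}$ times the centered sum of these increments divided by $\sqrt{n_\ell\gamma}$. Here $n_\ell\gamma\to\infty$. Rosenthal's inequality bounds all moments of this gradient, uniformly for bounded $y$. Morrey's inequality then gives tightness and moment bounds for the supremum of the function. The values of the function are line integrals of the gradient, and Lyapunov's theorem applies to them. The limit is a multiple of $X$, which is nonzero if $\lim\bar N/n_\ell>0$.

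*Noise.* Write $G(x_y)=G(x)+\gamma\Lambda_dy+\Delta(y)$, where $\Delta(y)=\gamma\int_0^1D_d(ty)y\,dt$. By (N) and (11),
$$\gamma^{5/2}\mathcal LS(y)=2\big\langle(I-P_d)HG(x),\Delta(y)\big\rangle+O(\eta\gamma^2).$$
Condition on the weights, and in the Wishart model also on $YG(x)$. Then $(I-P_d)HG(x)$ is a centered isotropic Gaussian vector in the range of $I-P_d$. Its variance per coordinate is $\|G(x)\|^2/N$ in the Wigner model and $\sigma^2\|YG(x)\|^2/N^2$ in the Wishart model. In both cases, $N$ times this variance converges in every $L^s$ to a positive constant. By (11), $\mathcal LS$ converges to a multiple of $X$, with bounded moments. The multiple is nonzero if $\lim\bar N/N>0$.

Each limit law was obtained conditionally on the preceding layers and does not depend on them. So the terms of (15) are asymptotically independent. At least one limit is nonzero, and Step 3 follows.

**Step 4: decoupling the tilt.** Replace the vector $g$ of Lemma 4 by a conditionally independent copy $g'$. This gives a function $\Phi'$ and an event $\mathcal E'$ with the same joint law as $\Phi$ and $\mathcal E$. Except with probability $O(n^{-k})$, we have $\|g-g'\|\le C\sqrt L$. We claim that on $\mathcal E$ this implies
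$$\mathcal L\Phi'=\mathcal L\Phi+o(1). \tag{17}$$

For some $v\in\mathcal T$ with $\|v\|=O(\eta)$, the replacement has one of the forms
$$W_2\mapsto W_2(I+h_1^\star v^\top),\qquad M\mapsto M+\hat Gv^\top+v\hat G^\top,\qquad Y\mapsto Y(I+\hat Gv^\top).$$
Put $\ell=1$ in the first case and $\ell=d$ in the other two. Let $\lambda(y)=\langle v,h_\ell(x_y)\rangle$. Since $v\perp h_\ell(x)$ and $P_\ell v=v$, (11) gives
$$\lambda(y)=\gamma\langle\Lambda_\ell^\top v,y\rangle+O(\eta\gamma^2\|y\|).$$

In each case
$$\Phi'(x_y)-\Phi(x_y)=\lambda(y)\,(\mu+O(\eta)),$$
where $\mu=O(1)$ does not depend on $y$. In the first case this follows from $\Phi'(x_y)=\Psi(h_1(x_y)+\lambda(y)h_1^\star)$ and (4). In the other two it follows by expanding the quadratic form and using (N). So $\mathcal L\Phi'-\mathcal L\Phi=O(\eta^2\gamma^{-3/2})$, which is $o(1)$ by (9).

**Step 5: averaging over the center.** Let $b_0=\Pi\nabla\Phi(-x_\star)/\gamma$. By (5), (9) and (14),
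$$\gamma^{-3/2}\big(\Phi(-x_\star+\sqrt\gamma\,\zeta)-\Phi(-x_\star)\big)=\frac{\alpha_1}{3\pi}\|\zeta\|^3+\langle b_0,\zeta\rangle+o(1).$$
At the fixed point $-x_\star$, each component of $\mathbf Z$ and $\nabla\mathbf Z$ has second moment $O(\gamma^2)$, given preceding layers that satisfy (W1). So $\|b_0\|$ is tight. By (8), so is $1/\|b_0\|$.

Let $\mathcal E_K$ be the part of $\mathcal E$ on which the minimum of the left side over $\|\zeta\|\le2K$ is attained at some $\zeta_*$ with $2/K\le\|\zeta_*\|\le K/2$. Then $\liminf\mathbb P(\mathcal E_K)\to1$ as $K\to\infty$.

Fix $m$ and $K$. Let $\mathcal F$ be the part of $\mathcal E_K$ on which $\Phi$ has fewer than $m$ local maximizers in $\mathcal D$. By Proposition 1, it suffices to show that $\mathbb P(\mathcal F)\to0$.

Let $0<s<1/2$. For a continuous $F$, let $\mathcal S_s(F)$ be the set of $\tau\in\mathbb R^p$ such that

- $\|\tau\|\le2\sup_{\|y\|\le2}|F(y)|+1$, and
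- $F+\langle\tau,\cdot\rangle$ does not have $m$ disjoint peaks of height greater than $s$ in the ball $\{\|y\|\le1/s\}$.

Both conditions are closed, so $F\mapsto|\mathcal S_s(F)|$ is upper semicontinuous.

Put $\tau_\zeta=\gamma^{-3/2}\Pi\nabla\Phi(x)$. Then
$$\gamma^{-5/2}\big(\Phi(x_y)-\Phi(x)\big)=\langle\tau_\zeta,y\rangle+\mathcal L\Phi(y).$$
Suppose $\mathcal F$ holds and $\|\zeta-\zeta_*\|\le\sqrt\gamma$. The minimum of this function over $\|y\|\le2$ is attained in $\|y\|\le1$. Comparing with $y=-2\hat\tau_\zeta$ gives $\|\tau_\zeta\|\le2\sup_{\|y\|\le2}|\mathcal L\Phi|$. Thus $\tau_\zeta\in\mathcal S_s(\mathcal L\Phi')$ whenever the error in (17) is below $s/2$.

These $\zeta$ fill a set of volume $c\gamma^{p/2}$ in the annulus $\mathcal A=\{1/K\le\|\zeta\|\le K\}$. For each fixed $\zeta$, (8) gives
$$\mathbb P\big(\mathcal E,\ \mathcal E',\ \tau_\zeta\in\mathcal S_s(\mathcal L\Phi')\big)\le C\gamma^{p/2}\,\mathbb E\big[1_{\mathcal E}|\mathcal S_s(\mathcal L\Phi)|\big].$$
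The failure of $\mathcal E'$ or of the bound on $\|g-g'\|$ has probability $O(n^{-k})$. This is $o(\gamma^{p/2})$, because $\gamma\ge n^{-1/2}$. By Fubini's theorem and Step 3,
$$\limsup\mathbb P(\mathcal F)\le C\limsup\int_{\mathcal A}\mathbb E\big[1_{\mathcal E}|\mathcal S_s(\mathcal L\Phi)|\big]\,d\zeta\le C\int_{\mathcal A}\mathbb E|\mathcal S_s(F_\zeta)|\,d\zeta .$$
By Lemma 5 and dominated convergence, the right side tends to zero as $s\to0$. ∎

### B.5 Proof of Lemma 5

**Decomposition into scales.** Let $\chi\neq0$ be a smooth radial function supported in the ball of radius $1/2$. Let $B$ be white noise on $\mathbb R^p\times(0,\infty)$. For $j\in\mathbb Z$ put
$$X_j(y)=\int_{2^{-j-1}<t\le2^{-j}}\chi\Big(\frac{y-u}{t}\Big)\,t^{1-p/2}\,B(du,dt).$$
The fields $Z_j(y)=2^{3j/2}X_j(2^{-j}y)$ are i.i.d., smooth and stationary. The restrictions of $Z_j$ to sets at distance at least $1$ are independent.

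Consider $\sum_j\big(X_j(y)-X_j(0)-\langle\nabla X_j(0),y\rangle\big)$. Its gradient has covariance $\psi(y)+\psi(y')-\psi(y-y')$, where
$$\psi(y)=\int_0^\infty\big[\nabla^2(\chi*\chi)(y/t)-\nabla^2(\chi*\chi)(0)\big]\,dt .$$
This is the Hessian of a radial function that is homogeneous of degree three. So it is a positive multiple of $\Gamma_0$. After scaling $\chi$, the sum is a version of $X$.

By Kolmogorov's criterion, $\nabla X$ is locally $1/3$-Hölder. By scaling and Borel–Cantelli, $X(y)=o(\|y\|^2)$ at infinity.

**Peaks near every point.** Let $F=F_0+X$. For unit $v$ define
$$T_jF(u,v)=2^{3j/2}\big[F(u+2^{-j}v)-F(u)-2^{-j}\langle\nabla F(u),v\rangle\big].$$
We claim that there is a constant $K$ with the following property. Almost surely, for every $y_0$ there are infinitely many $j\ge1$ and points $u$ with
$$\|u-y_0\|\le K2^{-j},\qquad\|\nabla F(u)-\nabla F(y_0)\|\le K2^{-j/2},\qquad\max_vT_jF(u,v)\le-1. \tag{18}$$

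Fix a point $y_1$, a unit vector $e_1$, and constants $A$ and $D$ to be chosen. The *sites* at scale $j$ are the points $y_1+3l\,2^{-j}e_1$ with $1\le l\le A$. Call a site $u$ *good* if $\max_vT_jX_j(u,v)\le-D$.

These events are independent over sites and scales, and have a common probability $\pi_D$. We have $\pi_D>0$, because $Z_j(0)$ is independent of $\nabla Z_j(0)$ and of the values of $Z_j$ on the unit sphere. Let $u_j$ be the first good site, or the first site if none is good. Put
$$U_j=\sum_{i\ne j}\max_v|T_jX_i(u_j,v)|,\qquad U_j'=\sum_{\text{sites }u}2^{j/2}\|\nabla X(u)-\nabla X(y_1)\| .$$

Each of $U_j$ and $U_j'$ is at most a sum $\sum_i2^{-|i-j|/3}\xi_{ji}$, where $\xi_{ji}\ge0$ is a function of $(Z_i,Z_j)$ with uniformly bounded sub-Gaussian norm. For $U_j'$ this holds because $X_i$ contributes, at each site, a Gaussian vector of size $O_A(2^{-|i-j|/2})$.

For $U_j$ the bound does not depend on $A$ or $D$. Indeed $u_j$ is independent of the stationary field $Z_i$ for $i\neq j$, and the terms are bounded as follows.

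- For $i<j$, the term is at most $2^{-(j-i)/2}$ times the supremum of $\|\nabla^2Z_i\|$ on a unit ball.
- For $i>j$, it is at most $2^{1-(i-j)/2}$ times the supremum of $\|\nabla Z_i\|$ on a ball of radius $2^{i-j}$. That supremum has sub-Gaussian norm $O(\sqrt{i-j})$.

For a fixed offset $i-j$, the pairs $\{i,j\}$ split into two families of disjoint pairs. Within each family the $\xi_{ji}$ are independent. Convexity of the exponential, applied over offsets and families, gives
$$\mathbb E\exp\sum_{J<j\le2J}U_j\le e^{C_0J},\qquad\mathbb E\exp\sum_{J<j\le2J}U_j'\le e^{C_AJ},$$
with $C_0$ independent of $A$ and $D$.

Take $D=4(C_0+6p)+2$. Then take $A$ so large that $2(1-\pi_D)^{A/4}\le e^{-6p}$. Except with probability $3e^{-6pJ}$, each of the following happens for at most $J/4$ of the scales $j\in(J,2J]$:

- there is no good site;
- $U_j>D-2$;
- $U_j'>4(C_A+6p)$.

So some scale avoids all three. Take a union bound over $y_1$ in a grid of mesh $2^{-6J}$ in a bounded region, and apply Borel–Cantelli in $J$.

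Given $y_0$ in that region, use the nearest grid point $y_1$. The Hölder bound gives $\|\nabla F(y_0)-\nabla F(y_1)\|=O(2^{-2J})$. The form $F_0$ contributes $O(2^{-j/2})$ to $T_jF$, and $O(2^{-j})$ to the change of gradient. Hence (18) holds with $u=u_j$ for some $j\in(J,2J]$, for all large $J$. This proves the claim.

**Almost every tilt.** Write $F_\tau=F+\langle\tau,\cdot\rangle$. If $u$ satisfies (18) and $\|\tau+\nabla F(u)\|<2^{-j/2}$, then the closed ball of radius $2^{-j}$ around $u$ is a peak of $F_\tau$.

For an open ball $\mathcal B$ with rational center and radius, let $\mathcal N_{\mathcal B}$ be the set of $\tau\in-\nabla F(\mathcal B)$ such that $F_\tau$ has no peak inside $\mathcal B$. This is a Borel set. Take any $\tau\in\mathcal N_{\mathcal B}$. By (18), for arbitrarily small $t$ there is a ball of radius $t$, centered within $Kt$ of $\tau$, that misses $\mathcal N_{\mathcal B}$. So $\mathcal N_{\mathcal B}$ contains no Lebesgue density point and is a null set.

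Let $\tau$ lie outside all the sets $\mathcal N_{\mathcal B}$. The function $F_\tau$ tends to infinity at infinity, so it has a global minimizer $y_0$, and $\tau=-\nabla F(y_0)$. Hence every neighborhood of $y_0$ contains a peak $\mathcal P$.

Choose a level $\lambda$ strictly between $\max_{\partial\mathcal P}F_\tau$ and $\max_{\mathcal P}F_\tau$. Then $\mathcal P\cap\{F_\tau\ge\lambda\}$ is a peak that does not contain $y_0$. Repeating this in ever smaller neighborhoods of $y_0$ gives infinitely many disjoint peaks. ∎
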